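\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\bpi}{\boldsymbol{\pi}}
\newcommand{\bPi}{\boldsymbol{\Pi}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\hJ}{\widehat{J}}
\newcommand{\hq}{\widehat{q}}

\title{A First-Jump Proof of the Martingale Characterization for $q$-Learning in Continuous-Time Jump Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
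\maketitle

\begin{abstract}
We revisit the theorem of \citet{meng2026} that characterizes the optimal value function and the optimal $q$-function of an entropy-regularized Continuous-Time Jump Markov Decision Process (CTJMDP) by a martingale property. The original proof combines an imported Dynkin formula, stochastic integrals against compensated counting processes, the constancy of continuous finite-variation martingales, and a Hamilton--Jacobi--Bellman (HJB) characterization. We give a short proof, under the same assumptions, from one elementary identity for the mean change of the process up to its first jump. Differentiating the identity identifies the $q$-function. Summing it over the jumps gives both the martingale property and optimality. Optional stopping is the only result of martingale theory that we use. The proof also shows that the martingale condition need only hold until the first state transition.
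\end{abstract}

\section{Introduction}

Reinforcement Learning (RL) in continuous time seeks to learn optimal controls from observed trajectories without first replacing the system by a discrete-time one. One of its main tools is the $q$-learning theory of \citet{jia2023}. For controlled diffusions, this theory identifies the optimal value function and the optimal $q$-function as the only suitably normalized pair that turns a certain observable process into a martingale. Learning algorithms are then obtained by enforcing that property on data.

This paper concerns the counterpart for countable state spaces, which is the main theorem of \citet[Theorem~2]{meng2026}. It allows time-dependent transition rates and unbounded running and jump rewards, and it identifies the optimal pair from one policy sampled on one time grid. Its proof follows the pattern of the diffusion theory: several martingales are constructed on the whole horizon and then compared. We show that it is enough to compute one expectation over a single sojourn.

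\subsection{Contributions}

The theorem belongs to \citet{meng2026}. Our contributions concern its proof.

\begin{itemize}
\item First, we prove the theorem (Theorem~\ref{thm:main} below) in full generality from a single lemma. Part~(a) of Lemma~\ref{lem:jump} is the first-jump identity, which is read off from the definition of the process. Part~(b) is its sum over the jumps. Beyond measure theory and the Markov property, we use only optional stopping. Table~\ref{tab:compare} shows what the lemma replaces.

\item Second, the same argument yields two by-products. The Dynkin formula for the sampled process \citep[Theorem~1]{meng2026} is obtained with jump rewards already included (Theorem~\ref{thm:Dynkin}). The identification of the optimal pair is obtained under a martingale condition that ends at the first jump.
\end{itemize}

\begin{table}[htbp]
\centering
\caption{Ingredients of the two proofs}
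\label{tab:compare}
\small
\begin{tabular}{@{}p{0.2\textwidth}p{0.44\textwidth}p{0.29\textwidth}@{}}
\toprule
Task & \citet{meng2026} & This paper\\
\midrule
Martingale property & Dynkin formula of \citet{guo2015}; a separate lemma for jump rewards, using Gronwall's inequality and compensated stochastic integrals & Lemma~\ref{lem:jump}(b)\\[3pt]
Identifying $q$ & Combination of three martingales; constancy of continuous finite-variation martingales; an argument by contradiction & Stop at the first jump and differentiate Lemma~\ref{lem:jump}(a)\\[3pt]
Optimality & HJB characterization, again using \citet{guo2015}; an entropy-maximization lemma & Lemma~\ref{lem:jump}(b) and $\log y\le y-1$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related Work}

The statement comes from continuous-time RL, and the method comes from the classical theory of jump processes.

\paragraph{Martingale characterizations in continuous-time RL.}
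\citet{gao2024} extend the theory of \citet{jia2023} to jump-diffusions, and \citet{asero2026} treat diffusions with nonsmooth value functions by backward stochastic differential equations. For discrete states, \citet{zhang2026} use a $q$-function to derive policy-gradient methods. The closest work is \citet{meng2026}, which contains the only earlier proof of Theorem~\ref{thm:main} known to us. We keep two of its ideas: one can work on each grid interval with the action frozen, and the process stays at its initial state with positive probability. Our last step is the usual verification argument, with the loss of a policy written as a Kullback--Leibler divergence; see, e.g., \citet[Appendix~C.2]{zhao2023} for diffusions.

\paragraph{First-jump analysis.}
Expanding a jump process according to its number of jumps goes back to \citet{feller1940}. \citet{chou1975} and \citet{davis1976} analyze martingales of jump processes one jump at a time. \citet{confortola2016} reduce backward equations driven by a point process to deterministic equations between jumps, also relying on a positive probability of no further jump. Lemma~\ref{lem:jump} is a form of the classical formulas of Dynkin and L\'evy \citep[see][]{bremaud1981,guo2015}, and we claim no novelty for it. We prove it in full. Our point is that its proof is short and that the whole theorem follows from it.

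\medskip\noindent\textbf{Notations.}
Let $\calX$ be countable and $w:\calX\to[1,\infty)$. A function of $(t,x)$ or $(t,x,a)$ is $w$-bounded if its absolute value is at most a constant times $w(x)$. The class $C_w^{1,0}$ consists of the $w$-bounded functions $\varphi$ on $[0,T]\times\calX$ that are absolutely continuous in $t$ and whose derivative $\partial_t\varphi$ is $w$-bounded outside a null set of times. We always fix a Borel version of $\partial_t\varphi$ that is $w$-bounded everywhere.

\section{Finite-Horizon CTJMDPs}

The model is that of \citet{meng2026}. It has a horizon $T$, a countable state space $\calX$ and an action space $\calA\subset\mathbb{R}^n$. Its data are Borel functions: transition rates $\lambda(y\mid t,x,a)\ge0$ for $y\ne x$, a running reward $r(t,x,a)$, a reward $\rho(t,x,a,y)$ for a jump from $x$ to $y$, and a terminal reward $h(x)$. We write $\lambda(t,x,a)\triangleq\sum_{y\ne x}\lambda(y\mid t,x,a)$ and $\lambda(x\mid t,x,a)\triangleq-\lambda(t,x,a)$.

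\begin{assumption}\label{asp}
There are $w:\calX\to[1,\infty)$ and nonnegative constants $L,b,c,m_1$ such that, for all $(t,x,a)$,
\begin{itemize}
\item[(i)] $\lambda(t,x,a)\le L$ and $\sum_{y\in\calX}w(y)\lambda(y\mid t,x,a)\le cw(x)+b$;
\item[(ii)] each of $|r(t,x,a)|$, $|h(x)|$ and $\sum_{y\ne x}|\rho(t,x,a,y)|\lambda(y\mid t,x,a)$ is at most $m_1w(x)$.
\end{itemize}
\end{assumption}

This is Assumption~1 of \citet{meng2026}. Moving the diagonal term in (i) to the right-hand side gives
\begin{equation}\label{eq:growth}
\sum_{y\ne x}\bigl[w(y)+|\rho(t,x,a,y)|\bigr]\lambda(y\mid t,x,a)\le(L+b+c+m_1)\,w(x).
\end{equation}
The augmented reward rate and the Hamiltonian are
\begin{align*}
R(t,x,a)&\triangleq r(t,x,a)+\sum_{y\ne x}\rho(t,x,a,y)\lambda(y\mid t,x,a),\\
H(t,x,a,\varphi)&\triangleq R(t,x,a)+\sum_{y\ne x}[\varphi(t,y)-\varphi(t,x)]\lambda(y\mid t,x,a).
\end{align*}

All state processes below come from one construction. Let $\ell(z\mid u,y)\ge0$, $z\ne y$, be measurable rates with bounded totals $\ell(u,y)\triangleq\sum_{z\ne y}\ell(z\mid u,y)$. The \emph{jump process $Y$ with rates $\ell$ started at $(s,x)$} stays at $x$ until a time $\tau_1$, where, for $u\in[s,T]$ and $z\neq x$,
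\begin{equation}\label{eq:law}
\Prob(\tau_1>u)=p(u)\triangleq e^{-\int_s^u\ell(u',x)\,\dd u'},\qquad
\Prob(\tau_1\in\dd u,\ Y_{\tau_1}=z)=p(u)\,\ell(z\mid u,x)\,\dd u.
\end{equation}
The same rule is then applied afresh from $(\tau_1,Y_{\tau_1})$, and so on. This defines a right-continuous Markov process. We put $\tau_0=s$ and denote the $j$th jump time by $\tau_j$, with $\tau_j=\infty$ if there are fewer than $j$ jumps by time $T$.

\section{Reinforcement Learning Formulation}

Fix a temperature $\gamma>0$ and a nonzero $\sigma$-finite Borel measure $\mu$ on $\calA$. A randomized Markov policy $\bpi$ assigns to each $(t,x)$, measurably, a probability measure $\bpi(\dd a\mid t,x)$ on $\calA$.

\begin{definition}\label{def:admissible}
The policy $\bpi$ is admissible, written $\bpi\in\bPi$, if every $\bpi(\cdot\mid t,x)$ is equivalent to $\mu$, with density $\bpi(a\mid t,x)$, and the entropy $\mathcal{H}^{\bpi}(t,x)\triangleq-\int_\calA\log\bpi(a\mid t,x)\,\bpi(\dd a\mid t,x)$ is $w$-bounded.
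\end{definition}

Let $\lambda^{\bpi}(y\mid t,x)$ and $R^{\bpi}(t,x)$ be the averages of $\lambda(y\mid t,x,a)$ and $R(t,x,a)$ under $\bpi(\dd a\mid t,x)$. The exploratory state process $\tilde X^{\bpi}$ is the jump process with rates $\lambda^{\bpi}$. Starting it at $(t,x)$, define
\begin{equation}\label{eq:value}
J(t,x;\bpi)\triangleq\E\bigg[\int_t^T(R^{\bpi}+\gamma\mathcal{H}^{\bpi})(u,\tilde X^{\bpi}_u)\,\dd u+h(\tilde X^{\bpi}_T)\bigg],
\qquad J^*(t,x)\triangleq\sup_{\bpi\in\bPi}J(t,x;\bpi).
\end{equation}

\section{$q$-Learning Theory for CTJMDPs}

\subsection{The Optimal $q$-Function}

For $\varphi\in C_w^{1,0}$, let
\[
q^\varphi(t,x,a)\triangleq\partial_t\varphi(t,x)+H(t,x,a,\varphi).
\]
By Assumption~\ref{asp} and \eqref{eq:growth}, $q^\varphi$ is $w$-bounded. When $J^*\in C_w^{1,0}$, the optimal $q$-function is $q^*\triangleq q^{J^*}$. We say that two functions of $(t,x,a)$ are equal \emph{a.e.} if, for every $x$, they agree $\dd t\otimes\mu$-almost everywhere.

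\subsection{Martingale Characterization and Main Results}

Data are generated from a starting point $(t,x)$, a policy $\bpi$ and a grid $\mathbb{S}=\{t=t_0<\dots<t_K=T\}$. At time $t_k$, a fresh independent uniform variable $U_k$ is used to draw an action $A_k$ from $\bpi(\cdot\mid t_k,X_{t_k})$. The action $a_u\triangleq A_k$ is held for $u\in(t_k,t_{k+1}]$, and during that interval the state $X$ moves as the jump process with rates $\lambda(\cdot\mid\cdot,\cdot,A_k)$. Let $\calF_s$ be generated by $\{X_u:u\le s\}$, $\{U_k:t_k\le s\}$ and the null sets. We again write $\tau_j$ for the jump times of $X$.

For $\varphi\in C_w^{1,0}$ and a measurable real function $q(t,x,a)$, consider
\begin{equation}\label{eq:M}
M_s^{\varphi,q}\triangleq\varphi(s,X_s)+\sum_{j\ge1:\,\tau_j\le s}\rho(\tau_j,X_{\tau_j-},a_{\tau_j},X_{\tau_j})+\int_t^s(r-q)(u,X_u,a_u)\,\dd u,\qquad s\in[t,T].
\end{equation}
This is the process of \citet{meng2026}, who write the sum as an integral against the jump-counting processes. Martingales are taken with respect to $\{\calF_s\}$. Calling \eqref{eq:M} a martingale includes, as usual, that its integral exists almost surely.

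\begin{theorem}[Dynkin's formula with jump rewards]\label{thm:Dynkin}
Under Assumption~\ref{asp}, $M^{\varphi,q^\varphi}$ is a martingale for every $\varphi\in C_w^{1,0}$, every randomized Markov policy, every starting point and every grid.
\end{theorem}

Taking $r=\rho=0$ recovers Theorem~1 of \citet{meng2026}. The main result is their Theorem~2, to which we have added the final sentence.

\begin{theorem}[Martingale characterization]\label{thm:main}
Let Assumption~\ref{asp} hold. Let $\hJ\in C_w^{1,0}$, and let $\hq:[0,T]\times\calX\times\calA\to\mathbb{R}$ be measurable, with
\begin{equation}\label{eq:constraints}
\hJ(T,x)=h(x),\qquad\int_\calA e^{\hq(t,x,a)/\gamma}\,\mu(\dd a)=1\qquad\text{for all }(t,x).
\end{equation}
\begin{itemize}
\item[(i)] If $\hJ=J^*$ and $\hq=q^*$ a.e., then $M^{\hJ,\hq}$ is a martingale for every $\bpi\in\bPi$, every starting point $(t,x)$ and every grid on $[t,T]$.
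\item[(ii)] Suppose that, for one $\bpi\in\bPi$ and one grid on $[0,T]$, the process $M^{\hJ,\hq}$ is a martingale for every starting point $(0,x)$, $x\in\calX$. Then $\hJ=J^*$ everywhere and $\hq=q^*$ a.e.
\end{itemize}
In (ii), it suffices that the stopped process $M^{\hJ,\hq}_{\cdot\wedge\tau_1}$ be a martingale.
\end{theorem}

The proofs are in Appendix~\ref{app:proofs}, and the idea is as follows. Start at $(s,x)$ and hold an action $a$. Up to the first jump or a time $v$, whichever comes first, the mean change of $M^{\hJ,\hq}$ is
\[
\int_s^v\Prob(\tau_1>u)\,\bigl(q^{\hJ}-\hq\bigr)(u,x,a)\,\dd u .
\]
The weight is positive, so this vanishes for all $v$ exactly when $\hq(u,x,a)=q^{\hJ}(u,x,a)$ for almost every $u$. The two directions of this equivalence lead to the two parts of the theorem. For the exploratory process, the same computation has a negative multiple of a Kullback--Leibler divergence in place of $q^{\hJ}-\hq$, and this gives optimality.

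\begin{remark}
Equality a.e.\ is also what the proof in \citet{meng2026} establishes for $\hq$. No more can be expected, since changing $\hq$ at a single time does not affect \eqref{eq:M}.
\end{remark}

\begin{remark}\label{rem:finite}
Theorem~\ref{thm:main} does not assert that a pair satisfying its premises exists. Such a pair exists exactly when $\mu$ is finite. Indeed, under either premise $\hq$ agrees a.e.\ with the $w$-bounded function $q^{\hJ}$, so \eqref{eq:constraints} forces $\mu(\calA)<\infty$. Conversely, for finite $\mu$, the map $F(u,x,\varphi)\triangleq\gamma\log\int_\calA e^{H(u,x,a,\varphi)/\gamma}\mu(\dd a)$ is $w$-bounded at $\varphi=0$ and Lipschitz in $\varphi(u,\cdot)$ for the $w$-weighted supremum norm. Picard iteration therefore solves $\varphi(t,x)=h(x)+\int_t^TF(u,x,\varphi)\,\dd u$ in $C_w^{1,0}$, as in the fixed-point argument of \citet[Proposition~1]{meng2026}. With the version $\partial_t\varphi=-F$, the pair $(\varphi,q^\varphi)$ satisfies \eqref{eq:constraints}, and Theorem~\ref{thm:Dynkin} gives the premise of (ii) for the policy $\mu/\mu(\calA)$. Our proofs do not use this remark.
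\end{remark}

\section{Conclusion and Future Work}

The martingale characterization for CTJMDPs follows from the law of the first jump, optional stopping and the inequality $\log y\le y-1$. It requires no stochastic calculus and no existence theory for the HJB equation.

Remark~\ref{rem:finite} suggests one direction for further work. To cover an infinite reference measure, such as Lebesgue measure on an unbounded set of prices, Assumption~\ref{asp} would have to be relaxed, for instance to admit rewards that are unbounded below in the action. Unbounded transition rates are another natural extension.

\appendix

\section{Proofs of Statements}\label{app:proofs}

We begin with the first-jump lemma and then deduce the two theorems. Optional stopping is used in the following form: a right-continuous martingale stopped at a stopping time is a martingale in the same filtration \citep[Chapter~3]{legall2016}.

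\begin{lemma}\label{lem:jump}
Let $Y$ be the jump process with rates $\ell$ started at $(s,x)$. Let $\varphi\in C_w^{1,0}$, let $f(u,y)$ and $g(u,y,z)$ be measurable, and suppose that, for a constant $C$ and all $(u,y)$,
\begin{equation}\label{eq:C}
\ell(u,y)\le C,\qquad\sum_{z\ne y}\bigl[w(z)+|g(u,y,z)|\bigr]\ell(z\mid u,y)\le Cw(y).
\end{equation}
For $v\in[s,T]$, define
\begin{align*}
Z_v&\triangleq\varphi(v,Y_v)-\varphi(s,x)+\sum_{j\ge1:\,\tau_j\le v}g(\tau_j,Y_{\tau_j-},Y_{\tau_j})+\int_s^vf(u,Y_u)\,\dd u,\\
D(u,y)&\triangleq(\partial_t\varphi+f)(u,y)+\sum_{z\ne y}\bigl[g(u,y,z)+\varphi(u,z)-\varphi(u,y)\bigr]\ell(z\mid u,y).
\end{align*}
\begin{itemize}
\item[(a)] If $\int_s^v|f(u,x)|\,\dd u<\infty$, then $\E[Z_{v\wedge\tau_1}]=\int_s^vp(u)D(u,x)\,\dd u$, with $p$ as in \eqref{eq:law}.
\item[(b)] If $|f(u,\cdot)|\le Cw$ for almost every $u$, then $\E[Z_v]=\E\int_s^vD(u,Y_u)\,\dd u$. Moreover, $\E[|Z_v|+w(Y_v)]\le C'w(x)$, where $C'$ depends only on $C$, $T$ and $\varphi$.
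\end{itemize}
\end{lemma}

\begin{proof}
(a) The path equals $x$ before $\tau_1$, and $\varphi(\cdot,x)$ is absolutely continuous. Hence
\begin{equation}\label{eq:path}
Z_{v\wedge\tau_1}=\int_s^v\boldsymbol{1}_{\{\tau_1>u\}}(\partial_t\varphi+f)(u,x)\,\dd u
+\boldsymbol{1}_{\{\tau_1\le v\}}\bigl[g(\tau_1,x,Y_{\tau_1})+\varphi(\tau_1,Y_{\tau_1})-\varphi(\tau_1,x)\bigr].
\end{equation}
Take expectations, using the first formula of \eqref{eq:law} for the first term and the second formula for the second term. The sums and integrals converge absolutely by \eqref{eq:C} and the hypothesis on $f$, and the result is (a).

(b) Write the joint density of the first $j$ jumps using \eqref{eq:law}, and bound each survival factor by $1$. With $y_0=x$ and sums over $y_i\ne y_{i-1}$, $j$ applications of \eqref{eq:C} give
\[
\E[w(Y_{\tau_j});\,\tau_j\le T]\le\int_{s<u_1<\dots<u_j\le T}\ \sum_{y_1,\dots,y_j}w(y_j)\prod_{i=1}^j\ell(y_i\mid u_i,y_{i-1})\,\dd u_1\cdots\dd u_j\le\frac{(CT)^j}{j!}\,w(x).
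\]
Thus $W\triangleq\sum_{j\ge0:\,\tau_j\le T}w(Y_{\tau_j})$ satisfies $\E[W]\le e^{CT}w(x)$. Note that $W$ bounds both the number of jumps and every $w(Y_u)$.

Split $Z_v$ into the increments $\Delta_j\triangleq Z_{v\wedge\tau_{j+1}}-Z_{v\wedge\tau_j}$, $j\ge0$. Part (a), and the same computation with absolute values in \eqref{eq:path}, give
\[
\E[\Delta_0]=\E\int_s^{v\wedge\tau_1}D(u,Y_u)\,\dd u,\qquad\E|\Delta_0|\le C_1w(x),
\]
where $C_1$ depends only on $C$, $T$ and $\varphi$. On $\{\tau_j<v\}$, the variable $\Delta_j$ is the $\Delta_0$ of the process restarted at $(\tau_j,Y_{\tau_j})$, and otherwise it is zero. Therefore
\[
\E[\Delta_j]=\E\int_{v\wedge\tau_j}^{v\wedge\tau_{j+1}}D(u,Y_u)\,\dd u,\qquad\sum_{j\ge0}\E|\Delta_j|\le C_1\E[W].
\]
Since $|D(u,Y_u)|$ is at most a constant times $W$ for almost every $u$, we may sum the identities over $j$. This proves (b), with $C'=(C_1+1)e^{CT}$.
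\end{proof}

To apply the lemma to \eqref{eq:M}, freeze an action $a$ and take
\begin{equation}\label{eq:frozen}
\ell=\lambda(\cdot\mid\cdot,\cdot,a),\quad g=\rho(\cdot,\cdot,a,\cdot),\quad f=(r-q)(\cdot,\cdot,a),
\qquad\text{so that}\qquad D=(q^\varphi-q)(\cdot,\cdot,a).
\end{equation}
By \eqref{eq:growth}, condition \eqref{eq:C} holds with a constant independent of $a$. Let $t_k\le s<t_{k+1}$. By the Markov property, the conditional law given $\calF_s$ of $(X_v,\,M_v^{\varphi,q}-M_s^{\varphi,q})_{v\in[s,t_{k+1}]}$ is the law of $(Y_v,Z_v)_{v\in[s,t_{k+1}]}$ for the data \eqref{eq:frozen}, with $x=X_s$ and $a=A_k$.

\subsection{Proof of Theorem~\ref{thm:Dynkin}}

Write $M=M^{\varphi,q^\varphi}$. In \eqref{eq:frozen} we now have $D=0$, and $f$ is $w$-bounded uniformly in $a$. For $t_k\le s<v\le t_{k+1}$, Lemma~\ref{lem:jump}(b) gives
\[
\E\bigl[|M_v-M_s|+w(X_v)\mid\calF_s\bigr]\le C'w(X_s),\qquad\E[M_v-M_s\mid\calF_s]=0.
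\]
The inequality with $s=t_k$ shows, by induction on $k$, that every $w(X_v)$ and $M_v$ is integrable. The equality then extends to all $s<v$ by inserting the grid points between them and using the tower property.\qed

\subsection{Proof of Theorem~\ref{thm:main}}

Write $M=M^{\hJ,\hq}$.

\medskip\noindent\textbf{(i)}
Here $\hq=q^{\hJ}$ a.e. Since $\calX$ is countable, Fubini's theorem shows that $\mu$-almost every $a$ satisfies $\hq(u,\cdot,a)=q^{\hJ}(u,\cdot,a)$ for almost every $u$. The law of each $A_k$ is absolutely continuous with respect to $\mu$. Hence $M=M^{\hJ,q^{\hJ}}$ almost surely, and Theorem~\ref{thm:Dynkin} applies.

\medskip\noindent\textbf{(ii)}
By optional stopping, $M_{\cdot\wedge\tau_1}$ is a martingale. We use nothing else about $M$, so the argument also proves the last sentence of the theorem.

\medskip\noindent\emph{Step 1: $\hq=q^{\hJ}$ a.e.}
Fix $x$ and $k$, start at $(0,x)$, and let $G\triangleq\{\tau_1>t_k\}\in\calF_{t_k}$. Then $\Prob(G)\ge e^{-LT}>0$, and given $G$ the action $A_k$ has law $\bpi(\cdot\mid t_k,x)$.

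Given $\calF_{t_k}$, the probability of no jump in $(t_k,t_{k+1}]$ is also at least $e^{-LT}$. The integral in $M_{T\wedge\tau_1}$ exists almost surely, so the $\calF_{t_k}$-measurable variable $\int_{t_k}^{t_{k+1}}|r-\hq|(u,x,A_k)\,\dd u$ must be finite almost surely on $G$. Lemma~\ref{lem:jump}(a) therefore applies. For each $v\in[t_k,t_{k+1}]$, it gives, almost surely on $G$,
\[
0=\E[M_{v\wedge\tau_1}-M_{t_k\wedge\tau_1}\mid\calF_{t_k}]
=\int_{t_k}^ve^{-\int_{t_k}^u\lambda(u',x,A_k)\,\dd u'}\,\bigl(q^{\hJ}-\hq\bigr)(u,x,A_k)\,\dd u.
\]
Almost surely on $G$, the last integral thus vanishes for all rational $v$, and by continuity for all $v$. Differentiating in $v$ gives $\hq(u,x,A_k)=q^{\hJ}(u,x,A_k)$ for almost every $u\in[t_k,t_{k+1}]$. Since $\bpi(\cdot\mid t_k,x)$ is equivalent to $\mu$, the same holds with $\mu$-almost every $a$ in place of $A_k$. As $x$ and $k$ were arbitrary, $\hq=q^{\hJ}$ a.e.

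\medskip\noindent\emph{Step 2: $\hJ=J^*$.}
By Step~1 and \eqref{eq:constraints}, there is a Borel null set $N\subset[0,T]$ such that
\[
\widehat{\bpi}(a\mid u,y)\triangleq e^{q^{\hJ}(u,y,a)/\gamma}
\]
is a probability density for all $u\notin N$ and all $y$. Put $\widehat{\bpi}=\bpi$ at times in $N$. Outside $N$ the density is positive and its logarithm is $w$-bounded, so $\widehat{\bpi}\in\bPi$.

Let $\bpi'\in\bPi$ and $(t,x)$ be arbitrary. Apply Lemma~\ref{lem:jump}(b) from $(t,x)$ with $\varphi=\hJ$, $\ell=\lambda^{\bpi'}$, $g=0$ and $f=R^{\bpi'}+\gamma\mathcal{H}^{\bpi'}$. Its hypotheses hold by Assumption~\ref{asp}, \eqref{eq:growth} and Definition~\ref{def:admissible}. In view of \eqref{eq:value} and $\hJ(T,\cdot)=h$, its conclusion for $v=T$ reads
\[
J(t,x;\bpi')-\hJ(t,x)=\E\int_t^TD(u,\tilde X_u^{\bpi'})\,\dd u.
\]
For $u\notin N$, suppressing the arguments $(u,y)$ and using $\log\xi\le\xi-1$, we have
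\[
D=\int_\calA\bigl(q^{\hJ}-\gamma\log\bpi'\bigr)\,\bpi'\,\dd\mu
=\gamma\int_\calA\bpi'\log\frac{\widehat{\bpi}}{\bpi'}\,\dd\mu
\le\gamma\int_\calA(\widehat{\bpi}-\bpi')\,\dd\mu=0,
\]
with equality when $\bpi'=\widehat{\bpi}$. Hence $J(t,x;\bpi')\le\hJ(t,x)=J(t,x;\widehat{\bpi})$ for every $\bpi'\in\bPi$. This proves $\hJ=J^*$, and Step~1 now gives $\hq=q^*$ a.e.\qed

\end{document}
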